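# How Much Rank Does a Shared LoRA Need? Rank Overhead for Mixtures of Attention Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The LoRA rank needed to reproduce a target attention head depends on the downstream task. We determine how this rank behaves when tasks are mixed. Fix one target head and $s$ tasks, each served by its own optimal query adapter. We ask by what factor the rank of one shared adapter must exceed the *sum* of the separate ranks if its error is to stay within a constant of theirs. Suppose the key Gram matrices of the tasks agree up to a factor $\kappa$. The worst-case overhead is then $\Theta(\log\kappa)$ for two tasks, $\exp\widetilde\Theta(\kappa^{1/4})$ for three, $\exp\widetilde\Theta(\kappa^{1/2})$ for four, and $\exp\Theta(\kappa^{1/2}\log s)$ for $s\ge5$. We prove these bounds for mean squared score error and transfer them to attention KL. In particular, three tasks in dimension $d$, with key Grams that agree up to a polylogarithmic factor, can have separate adapters of total rank $O(\log\log d)$ that no shared adapter matches below rank $d/\operatorname{polylog}d$. We also solve the zero-error problem. The worst-case shared rank is $r_1+r_2$ for two tasks, $2(r_1+r_2+r_3)$ for three, and unbounded for four.

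## 1 Introduction

A low-rank adapter [12] has to reproduce a target update only in the directions that its inputs use. Conangla Planes [7] made this precise for an attention head. If keys and queries are independent under the task distribution, the best error at rank $r$ is governed by the spectral tail of $G^{1/2}\Delta\Sigma^{1/2}$. Here $\Delta$ is the target update, $G$ is the mean key Gram matrix, and $\Sigma$ is the second moment of the queries. One target therefore has a different best adapter on each task.

A deployed head may receive inputs from several tasks, such as code, prose and SQL. Suppose that a small adapter reproduces the target on each of them. Does a small adapter reproduce it on their mixture?

There is good reason to expect so. The tasks share the target, so they never ask for contradictory behavior. If they also share the key Gram matrix, the ranks simply add: projecting the target onto the combined column space of the separate adapters loses nothing on any task. In attention, however, the task determines the weights on *both* sides of the update. We show that ranks can then be very far from additive, and we determine how far.

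**Overview of the results.** Let $\kappa$ bound the ratio between the key Gram matrices. Let $t_s(\kappa)$ be the worst-case factor by which a shared adapter must exceed the total separate rank in order to come within a fixed multiple of the separate errors. Section 2 gives the definitions. Table 1 summarizes Theorems 3.1 and 6.1.

| Tasks | Overhead $t_s(\kappa)$ at constant-factor error | Worst-case shared rank at zero error |
|---|---|---|
| $2$ | $\Theta(\log\kappa)$ | $r_1+r_2$ |
| $3$ | $\exp\widetilde\Theta(\kappa^{1/4})$ | $2(r_1+r_2+r_3)$ |
| $4$ | $\exp\widetilde\Theta(\kappa^{1/2})$ | unbounded |
| $s\ge5$ | $\exp\Theta(\kappa^{1/2}\log s)$ | unbounded |

*Table 1: The cost of sharing one adapter. The tilde hides a factor $\log^2\kappa$. The last column allows singular key Grams.*

**Contributions.**

1. We determine the rank overhead for every number of tasks, to the precision shown in Table 1. The upper bounds hold for each task individually and do not depend on the dimension or the query covariances.
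2. We prove a trace inequality for three Euclidean norms, which accounts for the exponent $1/4$.
3. We reduce the lower bounds to identities between nilpotent matrices, and construct these identities explicitly.
4. We find the exact worst-case shared rank when no error is allowed.

**Positioning relative to prior work.** In a mixture, the task label makes keys and queries dependent. Theorem 4.3 of [7] handles dependence at a fixed rank, with an error bracket that widens as the key geometry varies. We hold the error factor fixed and determine the rank that this requires. The closest mathematical work concerns low-rank approximation in intersections of tensor norms [1] and for operators with several Kronecker terms [14]. Our upper bounds for $s=2$ and $s\ge4$ adapt familiar ideas. The main new steps are the three-task upper bound and the lower bounds. Section 7 gives the sources of the techniques.

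## 2 Problem formulation

We use the query-adaptation model of [7]. An input $u$ provides pretrained scores $z_0(u)$, keys $K(u)\in\mathbb R^{n(u)\times d_k}$, and a query activation $h(u)\in\mathbb R^{d_h}$. An update $M\in\mathbb R^{d_k\times d_h}$ gives the attention distribution
$$p_M(\cdot\mid u)=\operatorname{softmax}\bigl(z_0(u)+\beta K(u)Mh(u)\bigr).$$
The target is $p_\Delta$ for a fixed dense update $\Delta$. For an input distribution $P$, put
$$\mathcal E_r(P)=\inf_{\operatorname{rank}M\le r}\ \mathbb E_{u\sim P}\,\mathrm{KL}(p_\Delta\,\|\,p_M).$$

Let $G(u)=\beta^2K(u)^{\mathsf T}(I-\mathbf 1\mathbf 1^{\mathsf T}/n(u))K(u)$ be the centered key Gram. A *task* is a distribution $P_l$ under which $G(u)$ and $h(u)$ are independent and
$$G_l=\mathbb E_{P_l}G(u),\qquad \Sigma_l=\mathbb E_{P_l}h(u)h(u)^{\mathsf T}$$
are finite. Every pair of positive semidefinite matrices arises in this way (Appendix D). The mean squared centered score error on task $l$ is
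$$Q_l(M)=\|G_l^{1/2}(\Delta-M)\Sigma_l^{1/2}\|_F^2 .$$
Give task $l$ a rank budget $r_l\ge0$. By the weighted Eckart–Young theorem [7, Lemma C.3], its best separate adapter $M_l$ has error
$$T_l=\sum_{j>r_l}\sigma_j\bigl(G_l^{1/2}\Delta\Sigma_l^{1/2}\bigr)^2 .$$
We write $r=r_1+\dots+r_s$ for the total budget and $\bar P=\frac1s\sum_lP_l$ for the mixture.

The tasks have *key spread at most $\kappa$* if some $G\succ0$ satisfies
$$G\preceq G_l\preceq\kappa G\qquad(l=1,\dots,s).\tag{1}$$
Fix an error factor $\Gamma>1$. A shared adapter $M$ is *competitive* if
$$\sum_lQ_l(M)\le\Gamma\sum_lT_l .\tag{2}$$
The *rank overhead* $t_s(\kappa)$ is the infimum of the numbers $t$ for which a competitive adapter of rank at most $tr$ always exists. Here "always" ranges over all dimensions, targets, budgets, and $s$-tuples of tasks with key spread at most $\kappa$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_*$ is the nuclear norm, and $[Z,S]=ZS-SZ$.

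## 3 The rank overhead of a shared adapter

**Theorem 3.1 (Rank overhead).** For every $\Gamma>1$ there are positive constants $c,C,\kappa_0$, depending only on $\Gamma$, such that for all $\kappa\ge\kappa_0$,
$$
\begin{aligned}
c\log\kappa&\le t_2(\kappa)\le C\log\kappa,\\
c\,\kappa^{1/4}/\log^2\kappa&\le\log t_3(\kappa)\le C\kappa^{1/4},\\
c\,\kappa^{1/2}/\log^2\kappa&\le\log t_4(\kappa)\le C\kappa^{1/2},\\
c\,\kappa^{1/2}\log s&\le\log t_s(\kappa)\le C\kappa^{1/2}\log s\qquad(s\ge5).
\end{aligned}
$$
The adapters in the upper bounds satisfy $Q_l(M)\le\Gamma T_l$ for every $l$.

By the last statement, one adapter works for all mixture proportions. The lower bounds hold however large $\Gamma$ is, so a more generous constant in the error does not change any of the four growth rates. Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds.

To pass to attention KL, put $\psi(x)=\min\{x^2,x\}$ and $\psi_{\rm up}(x)=\min\{x^2/4,\sqrt2x\}$. We use two results of [7, Theorems 3.1 and 4.1]. First, every $M$ satisfies
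$$\mathbb E_{P_l}\mathrm{KL}(p_\Delta\|p_M)\le\psi_{\rm up}\bigl(\sqrt{Q_l(M)}\bigr).\tag{3}$$
Second, suppose that under $P_l$ all target probabilities are at least $a$, that $G(u)\preceq\Lambda G_l$ almost surely, and that $\mathbb E\|Xh\|^4\le\kappa_h(\mathbb E\|Xh\|^2)^2$ for every matrix $X$. Then
$$\mathcal E_{r_l}(P_l)\ge c_l\,\psi(\sqrt{T_l}),\qquad c_l=\frac{a}{2e^2(1+\Lambda\sqrt{\kappa_h})}.\tag{4}$$

**Corollary 3.2 (Overhead in attention KL).**

(a) For every task satisfying (4), the shared adapter of Theorem 3.1 obeys
$$\mathbb E_{P_l}\mathrm{KL}(p_\Delta\|p_M)\le\frac{\sqrt2\,\Gamma}{c_l}\,\mathcal E_{r_l}(P_l).$$

(b) For every $0\le t<t_s(\kappa)$ there are a target, budgets, and tasks of key spread at most $\kappa$ such that
$$\mathcal E_{\lfloor tr\rfloor}(\bar P)>\frac\Gamma s\sum_l\mathcal E_{r_l}(P_l).$$
Every input of these tasks has two tokens, and the target attention is uniform.

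The obstruction therefore needs neither long contexts nor small target probabilities. In terms of the head dimension, it takes the following form.

**Corollary 3.3 (Three tasks can force nearly full rank).** Fix $\Gamma>1$. For arbitrarily large $d=d_k=d_h$, there are a target and three tasks with key spread $(\log d)^{4+o(1)}$ and total budget $O(\log\log d)$ such that
$$\mathcal E_R(\bar P)>\frac\Gamma3\sum_l\mathcal E_{r_l}(P_l)\qquad\text{for all }R\le d/(\log d)^5 .$$

Both corollaries are proved in Appendix D.

*Remark 3.4 (Equal budgets).* Our lower-bound instances give the whole budget $r$ to one task. Giving rank $r$ to every task can only decrease the right side of (2). It divides the overhead by at most $s$, which does not affect the rates in Theorem 3.1.

## 4 Why do three tasks have their own exponent?

Replace $G_l$ by $G^{-1/2}G_lG^{-1/2}$ and every update $M$ by $G^{1/2}M$. Ranks and errors are unchanged, and (1) holds with $G=I$. Put $k=\sqrt\kappa$ and $B_l=G_l^{1/2}$, so that $I\preceq B_l\preceq kI$. Each task defines its own norms,
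$$|v|_l=\|B_lv\|,\qquad\|X\|_l=\|B_lXB_l^{-1}\|,\qquad\|X\|_{l,*}=\|B_lXB_l^{-1}\|_* .$$
Let $U$ be the sum of the column spaces of the separate adapters $M_l$. Then $\dim U\le r$.

**Lemma 4.1 (Adapters from bounded operators).** Suppose that $\Phi$ fixes every vector of $U$ and that $\|I-\Phi\|_l\le\sqrt\Gamma$ for all $l$. Then $M=\Phi\Delta$ satisfies $Q_l(M)\le\Gamma T_l$ for all $l$.

The goal is thus a low-rank operator that fixes $U$ and is bounded in $s$ norms at once. Two norms can be diagonalized together, and it suffices to split $U$ among $O(\log\kappa)$ spectral bands. For more norms, we enlarge $U$ repeatedly by the matrices $B_l$ and let $\Phi$ decay linearly across the resulting layers. This takes $O(k)$ layers, and the dimension grows geometrically with the number of layers.

For three norms, $O(\sqrt k)$ doublings of the dimension are enough. The reason is the following inequality.

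**Theorem 4.2 (Three-norm trace inequality).** Suppose $I\preceq B_l\preceq kI$ and $\|\tau_l\|_l\le1$ for $l=1,2,3$. Then $F=\tau_1+\tau_2+\tau_3$ satisfies
$$|\operatorname{tr}F|\le900\sqrt k\,\operatorname{rank}F .$$

The triangle inequality gives only $3k\operatorname{rank}F$. The gain comes from the relation $\tau_1+\tau_2+\tau_3=0$, which holds up to an error of low rank. With this relation, every product of two of the operators can be rewritten so that estimating it requires only one change of norm. A factor $k$ is then paid once for every two operators. Appendix B proves the inequality and derives the required operator $\Phi$ from it by a minimax argument.

## 5 Commutators force large shared rank

For three or more tasks, the lower bounds come from a single type of certificate.

**Proposition 5.1 (Rank certificate).** Let $B_1,\dots,B_s$ be $d\times d$ matrices with $I\preceq B_l\preceq\sqrt\kappa I$. Suppose that
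$$\sum_l\theta_l=H-N,\qquad\operatorname{rank}H\le r,\qquad\operatorname{tr}N=1,\qquad\sum_l\|\theta_l\|_{l,*}\le\frac1{8\sqrt\Gamma}.$$
Then there are tasks with $G_l=B_l^2$, target $\Delta=I$, and budgets $(r,0,\dots,0)$ for which every competitive adapter has
$$\operatorname{rank}M\ge\frac1{36\,\Gamma\kappa d\,\|N\|^2}.$$

The certificate is strongest when the unit trace of $N$ is spread over nearly all $d$ dimensions. We take the $\theta_l$ to be nilpotent, up to a small correction. If $\theta_l^p=0$, a suitable $B_l$ shrinks its nuclear norm by a factor of order $\kappa^{1/(2p-2)}$.

After padding with zeros, a sum of $b$ commutators is a sum of $b+3$ matrices of square zero. With five or more tasks we may therefore use at least two commutators, and shifts on a tree supply them. Four tasks allow only one commutator. Three tasks also allow one, written as a sum of three matrices of cube zero; this gives the exponent $1/4$. For both cases we need the following construction.

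**Theorem 5.2 (Spreading a trace with one commutator).** There is an absolute constant $C$ with the following property. For all integers $n,L\ge1$, there are square matrices of a common size between $2^L$ and $Cn^22^L$ such that $[Z,S]=H-N+E$ and
$$\|S\|\le C,\qquad\|Z\|_*\le Cn^2L,\qquad\operatorname{rank}H\le n,$$
$$\operatorname{tr}N=1,\qquad\|N\|\le C2^{-L},\qquad\|E\|_*\le CL2^{-n}.$$

The proof applies the identity $e^{-x}=(e^{-x/2})^2$ to companion matrices of Taylor polynomials. Each application replaces a matrix by two copies of half that matrix, at cost $O(n^2)$ and with error $O(2^{-n})$. Details are in Appendix C.

## 6 Exact matching

We now drop (1), so that a task may ignore some key directions entirely. The KL error on task $l$ vanishes exactly when $Q_l(M)=0$. The least rank achieving this is
$$r_l=\operatorname{rank}\bigl(G_l^{1/2}\Delta\Sigma_l^{1/2}\bigr).$$

> **Example 1: Tasks that need no adapter can still raise the rank.** Let $\Delta=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Task 1 has keys and queries along $e_1$, so it requires only $M_{11}=0$. Task 2 uses $e_2$ and requires only $M_{22}=0$. The pretrained head is already exact on both. Task 3 has keys along $e_1+e_2$ and arbitrary queries. It requires both column sums of $M$ to equal one, which rank one achieves. The only update that serves all three tasks is $\Delta$, which has rank two.

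**Theorem 6.1 (Exact shared rank).** Over all instances with given separate ranks $r_l$, the worst-case rank needed to match the target exactly on every task is

(a) $r_1+r_2$ for two tasks;

(b) $2(r_1+r_2+r_3)$ for three tasks;

(c) unbounded for four tasks, already when $(r_1,r_2,r_3,r_4)=(0,0,0,1)$.

The proof is in Appendix E.

## 7 Related work

**LoRA on several tasks.** The model and the single-task theory are from [7]. Khan [13] uses a capacity proxy to predict that shared rank must grow roughly linearly with the number of distinct task directions. Tian, Ledent and Sun [18] study the degradation of multi-task LoRA as tasks are added. Wang et al. [20, Appendix O.5] give a weighted spectral formula for a single adapter, and an example in which two different targets cannot share a rank-one output factor. In our setting the target is common to all tasks, and the extra rank comes only from their input distributions.

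**Approximation in several tensor norms.** Ali and Nouy [1] study the SVD in a Sobolev space, viewed as an intersection of tensor Hilbert spaces. Boundedness of a projection in two norms appears there as a hypothesis, and Lemma 4.1 rests on the same consideration. Asking for a bounded operator of controlled rank that fixes a given subspace follows the uniform approximation property of Pełczyński and Rosenthal [15].

A contrast between two and more Kronecker terms is familiar for matrix equations. Logarithmic rank bounds are known for two-term Sylvester equations [5]. For general operators, Kressner and Uschmajew [14] obtain algebraic singular value decay by balancing convergence of an iteration against rank growth. Our general upper bound uses the same balance, together with the averaging of projections that underlies quasicentral approximate units [4]. These works do not compare a shared approximation with separate optima or give the rates in Theorem 3.1.

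**Systems of subspaces.** Three subspaces have finitely many indecomposable configurations, four have a tame classification, and five are wild [10, 11]. Sums of matrices from prescribed conjugacy classes are governed by star-shaped quivers [8]. Four square-zero matrices and three cube-zero matrices correspond to the diagrams $\widetilde D_4$ and $\widetilde E_6$. These facts suggested where the thresholds should lie, and the examples in Theorem 6.1 are built from standard indecomposable configurations. The proofs do not use the classifications.

**Commutators.** The link between commutators and sums of square-zero operators is classical [19]. Anderson [2] wrote a rank-one projection as a commutator of compact operators. Brown [6] found Schatten-class obstructions to such representations, and Angel and Schechtman [3] proved a finite-dimensional counterpart. For recent work on single commutators in Schatten ideals, see [9].

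The closest precursor of Theorem 5.2 is Tao's construction of commutators near the identity [17]. We borrow from it the idea that a long companion matrix can make an error exponentially small at polynomial cost. Tao works in infinite dimensions with operator norms, whereas we need finite matrices and nuclear norms. The step from $ZS$ to $SZ$ in our proof is the elementary equivalence of Williams [21]. The renorming in Theorem 4.2 is the device of Rota and Strang [16].

## 8 Limitations

For three and four tasks, the bounds on $\log t_s(\kappa)$ differ by a factor $\log^2\kappa$. We determine the power of $\kappa$, but we do not know whether this factor can be removed.

The results are worst-case and asymptotic, and the constants are not optimized. The lower-bound tasks are constructed, and we make no claim that trained heads resemble them. The KL guarantee in Corollary 3.2(a) inherits the constant of [7], which is weak for sharply peaked attention. The lower bounds do not involve that constant.

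We treat query adaptation of one head, a common realizable target, and keys and queries that are independent within each task. We do not address training dynamics or the loss of the full model.

## 9 Conclusion

Ranks calibrated separately on several tasks cannot in general be added to obtain a rank for their mixture, even when the target is the same. Addition is valid up to a logarithmic factor for two tasks. From three tasks on, the worst-case correction is exponential in a power of the key spread. That power is $1/4$ for three tasks and $1/2$ for four or more. Selecting an adapter according to the task can therefore take far less total rank than any single adapter of comparable accuracy.

## Guide to the appendix

Appendix A constructs shared adapters for two tasks and for arbitrarily many. Appendix B gives the sharper construction for three tasks. Appendix C proves all lower bounds in Theorem 3.1. Appendix D transfers the results to KL, and Appendix E treats exact matching. Appendices A and B use the normalization of Section 4 and assume $r\ge1$, since $M=0$ suffices when $r=0$.

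## A Upper bounds for two tasks and for many tasks

*Proof of Lemma 4.1.* Since $(I-\Phi)M_l=0$, we have $\Delta-M=(I-\Phi)(\Delta-M_l)$. Hence
$$Q_l(M)=\bigl\|B_l(I-\Phi)B_l^{-1}\cdot B_l(\Delta-M_l)\Sigma_l^{1/2}\bigr\|_F^2\le\Gamma T_l.\qquad∎$$

**Lemma A.1 (Projections bounded in two norms).** Let two Euclidean norms satisfy $a|v|^2\le|v|'^2\le a\omega^t|v|^2$, where $a>0$, $\omega\ge1$, and $t$ is a positive integer. Every subspace $W$ lies in a subspace $W'$ of dimension at most $t\dim W$ with the following property. If $\Pi$ is the $|\cdot|$-orthogonal projection onto $W'$, then $\Pi$ and $I-\Pi$ have operator norm at most $\sqrt\omega$ for $|\cdot|'$.

*Proof.* Choose a basis that is orthogonal for both norms, and group its vectors by the value of $|v|'^2/|v|^2$. This splits the space into at most $t$ blocks, orthogonal for both norms, on each of which the ratio varies by a factor at most $\omega$. Let $W'$ be the direct sum of the projections of $W$ onto the blocks. Both $\Pi$ and $I-\Pi$ preserve each block and contract $|\cdot|$ there. On each block, and hence on the whole space, they expand $|\cdot|'$ by at most $\sqrt\omega$. ∎

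**Two tasks.** The ratio $|v|_2^2/|v|_1^2$ of the two task norms lies in $[1/\kappa,\kappa]$. Apply Lemma A.1 with $W=U$ and $\omega=\Gamma$, and use $\Phi=\Pi$ in Lemma 4.1. This gives
$$t_2(\kappa)\le\lceil2\log\kappa/\log\Gamma\rceil .$$

**Any number of tasks.** Put $U_0=U$ and $U_{j+1}=U_j+\sum_lB_lU_j$, and fix $L\ge1$. Let $\Pi_0,\dots,\Pi_L$ be the orthogonal projections onto
$$U_0,\quad U_1\ominus U_0,\quad\dots,\quad U_{L-1}\ominus U_{L-2},\quad U_{L-1}^\perp .$$
The operator $\Phi=\sum_j(1-j/L)\Pi_j$ fixes $U$, satisfies $\|I-\Phi\|\le1$, and has rank at most $(s+1)^Lr$.

Since $B_l$ is symmetric and $B_lU_j\subseteq U_{j+1}$, we have $\Pi_iB_l\Pi_j=0$ when $|i-j|>1$. Therefore
$$[B_l,\Phi]=\frac{Y-Y^{\mathsf T}}L,\qquad Y=\sum_{j<L}\Pi_{j+1}B_l\Pi_j .$$
The summands of $Y$ have orthogonal domains and orthogonal ranges, so $\|Y\|\le k$. It follows that
$$\|I-\Phi\|_l=\bigl\|I-\Phi-[B_l,\Phi]B_l^{-1}\bigr\|\le1+2k/L .$$
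With $L=\lceil2k/(\sqrt\Gamma-1)\rceil$, Lemma 4.1 gives the upper bounds for $s\ge4$.

## B The three-task upper bound

### B.1 Proof of the trace inequality

*Proof of Theorem 4.2.* Let $m=\operatorname{rank}F$. Define a Euclidean norm by
$$|v|_0^2=\min\Bigl\{\sum_l|v_l|_l^2:\ v_1+v_2+v_3=v\Bigr\}.$$
Below, $(v_1,v_2,v_3)$ denotes the minimizer, which depends linearly on $v$. For $i,l\in\{1,2,3\}$,
$$|v|_0\le|v|_l\le\sqrt3\,k|v|_0,\qquad|v|_i\le k|v|_l .\tag{5}$$
Let $V$ be the space of vectors $v$ such that $Fv_l=0$ and $F\tau_jv_l=0$ for all $j,l$. It has codimension at most $12m$, and $F$ vanishes on it.

*Products of two operators.* Take $v\in V$ and put $w=v_l$. For every $i$,
$$|\tau_i\tau_lw|_0\le|\tau_lw|_i\le k|w|_l,\qquad|\tau_i^2w|_0\le|w|_i\le k|w|_l .$$
If $\{i,j,l\}=\{1,2,3\}$, the equations $Fw=0$ and $F\tau_jw=0$ give
$$\tau_i\tau_jw=-\tau_i\tau_lw-\tau_i^2w,\qquad\tau_l\tau_jw=-\tau_j^2w-\tau_i\tau_jw .$$
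These cases cover all nine products, so each has $|\cdot|_0$-norm at most $3k|w|_l$. Summing over $l$, we obtain
$$|\tau_i\tau_jv|_0\le3\sqrt3\,k|v|_0\qquad\text{for all }i,j\text{ and all }v\in V.\tag{6}$$

*A common norm.* On the whole space, define
$$|v|_\diamond^2=k|v|_0^2+\sum_i|\tau_iv|_0^2 .$$
For $v\in V$, inequality (6) yields
$$|\tau_jv|_\diamond^2\le k|\tau_jv|_0^2+81k^2|v|_0^2\le81k|v|_\diamond^2 .\tag{7}$$
For arbitrary $v$, the inequalities (5) yield
$$\frac{|v|_l^2}{3k}\le|v|_\diamond^2\le4k^2|v|_l^2 .\tag{8}$$

*The trace.* Let $W$ be the $\diamond$-orthogonal complement of $V$, and let $\Pi$ be the $\diamond$-orthogonal projection onto $W$. Since $F$ vanishes on $V$,
$$\operatorname{tr}F=\operatorname{tr}(F\Pi)=\sum_l\operatorname{tr}(\tau_l\Pi).$$
The two constants in (8) have ratio $12k^3\le(3k)^3$. By Lemma A.1, there is a subspace $W_l\supseteq W$ of dimension at most $3\dim W$ whose $\diamond$-orthogonal projection satisfies $\|\Pi_l\|_l\le\sqrt{3k}$.

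The absolute trace of an operator is at most its rank times any operator norm. Using the norm of task $l$,
$$|\operatorname{tr}(\tau_l\Pi_l)|\le36m\sqrt{3k}.$$
The difference $\Pi_l-\Pi$ is the $\diamond$-orthogonal projection onto a subspace of $V$ of dimension at most $24m$. Using (7),
$$|\operatorname{tr}(\tau_l(\Pi_l-\Pi))|\le24m\cdot9\sqrt k .$$
Thus $|\operatorname{tr}F|\le3(36\sqrt3+216)\,m\sqrt k\le900\,m\sqrt k$. ∎

### B.2 From the trace inequality to an adapter

Let $\Pi_U$ be the orthogonal projection onto $U$. Put
$$\delta=\frac{\sqrt\Gamma-1}2,\qquad L=\Bigl\lceil\frac{10800\sqrt k}\delta\Bigr\rceil,\qquad\epsilon=\frac1{kL2^Lr},$$
and let $\mathcal K=\{\Psi:\Psi\Pi_U=0,\ \|\Psi\|_*\le k/\epsilon\}$. We claim that
$$\min_{\Psi\in\mathcal K}\ \max_l\|I-\Pi_U-\Psi\|_l\le1+\delta .\tag{9}$$

The norms $\|\cdot\|_l$ and $\|\cdot\|_{l,*}$ are dual under the pairing $\operatorname{tr}(XY)$. The inner maximum in (9) is therefore the maximum of
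$$\operatorname{tr}\bigl((I-\Pi_U-\Psi)\Theta\bigr),\qquad\Theta=\theta_1+\theta_2+\theta_3,$$
over triples with $\sum_l\|\theta_l\|_{l,*}\le1$. Both feasible sets are compact and convex, and the objective is affine in each variable. By the minimax theorem, it suffices to find a suitable $\Psi$ for each fixed triple.

Put $N=(I-\Pi_U)\Theta$. The objective equals $\operatorname{tr}N-\operatorname{tr}(\Psi N)$, and $|\operatorname{tr}N|\le\|\Theta\|_*\le k$.

*Case 1: $\|N\|\ge\epsilon$.* Choose unit vectors with $Nx=\|N\|y$. Then $y\perp U$, so $\Psi=(k/\epsilon)xy^{\mathsf T}$ lies in $\mathcal K$. Since $\operatorname{tr}(\Psi N)\ge k$, the objective is at most zero.

*Case 2: $\|N\|<\epsilon$.* We take $\Psi=0$ and bound $\operatorname{tr}N$. The numbers $a_i=\sum_l\sigma_i(B_l\theta_lB_l^{-1})$, extended by zeros, are nonincreasing and have sum at most one. Hence
$$\sum_{j=1}^L2^{j-1}r\,a_{2^jr}\le1,$$
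and some $m$ with $r\le m\le2^Lr$ satisfies $ma_m\le2/L$.

Separate the $m$ leading singular directions of each $B_l\theta_lB_l^{-1}$. This writes $\theta_l=H_l+\tau_l$ with
$$\operatorname{rank}H_l\le m,\qquad\|\tau_l\|_l\le a_m,\qquad\sum_l|\operatorname{tr}\tau_l|\le1 .$$
The matrix
$$F=\tau_1+\tau_2+(\tau_3-N)=\Pi_U\Theta-H_1-H_2-H_3$$
has rank at most $4m$. In the norms of tasks $1,2,3$ respectively, its three summands have norm at most $a_m+k\epsilon\le3/(Lm)$. After rescaling, Theorem 4.2 gives $|\operatorname{tr}F|\le10800\sqrt k/L\le\delta$. Therefore
$$\operatorname{tr}N=\sum_l\operatorname{tr}\tau_l-\operatorname{tr}F\le1+\delta .$$
This proves (9).

Take a minimizer in (9) and delete its singular values below $\delta/k$. The resulting matrix $\Psi'$ still vanishes on $U$. It has rank at most $k^2/(\epsilon\delta)$, and it differs from the minimizer by at most $\delta$ in every $\|\cdot\|_l$. So $\Phi=\Pi_U+\Psi'$ satisfies the hypotheses of Lemma 4.1, and
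$$t_3(\kappa)\le1+k^3L2^L/\delta\le\exp(C\kappa^{1/4}).$$

## C Lower bounds

### C.1 Two tasks

Put $\omega=1+16\Gamma$ and $d=1+\lfloor\log\kappa/\log\omega\rfloor$. Take $\Delta=I_d$, budgets $(1,0)$, and
$$G_1=\operatorname{diag}(\omega^{i-1}),\quad G_2=\operatorname{diag}(\omega^{d-i}),\quad\Sigma_1=G_1^{-1}+\omega\mathbf 1\mathbf 1^{\mathsf T},\quad\Sigma_2=G_2^{-1}.$$
The key spread is at most $\kappa$. The tails are $T_1=d-1$ and $T_2=d$. For $A=I-M$,
$$Q_1(M)+Q_2(M)\ge\sum_iy_i,\qquad y_i=\omega(A\mathbf 1)_i^2+\sum_{j\ne i}\omega^{|i-j|}A_{ij}^2 .$$
Applying Cauchy–Schwarz to $A_{ii}=(A\mathbf 1)_i-\sum_{j\ne i}A_{ij}$ gives $A_{ii}^2\le3y_i/(\omega-1)$. Also $\sum_{j\ne i}A_{ij}^2\le y_i/\omega$. Since $A$ is the identity on $\ker M$,
$$d-\operatorname{rank}M\le\|A\|_F^2\le\frac4{\omega-1}\bigl(Q_1(M)+Q_2(M)\bigr).$$
For a competitive $M$, the right side is less than $8\Gamma d/(\omega-1)=d/2$. Hence $t_2(\kappa)\ge d/2\ge c\log\kappa$.

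### C.2 Proof of the rank certificate

*Proof of Proposition 5.1.* Put $\eta=1/(8\sqrt\Gamma)$. By the SVD, write $B_l\theta_lB_l^{-1}=X_lY_l^{\mathsf T}$ with $\|X_l\|_F^2=\|Y_l\|_F^2=\|\theta_l\|_{l,*}$. Define $\Sigma_l=B_l^{-1}X_lX_l^{\mathsf T}B_l^{-1}$ for $l\ge2$, and
$$\Sigma_1=B_1^{-1}X_1X_1^{\mathsf T}B_1^{-1}+\frac\eta{\kappa d}I+32\Gamma\eta d\,HH^{\mathsf T}.$$
The tail $T_1$ is the sum of all but the $r$ largest eigenvalues of $B_1\Sigma_1B_1$. The last term of $\Sigma_1$ has rank at most $r$, so Weyl's inequalities give $T_1\le\|X_1\|_F^2+\eta$. For $l\ge2$ we have $T_l=\|X_l\|_F^2$. Thus $\sum_lT_l\le2\eta$.

Let $M$ be competitive and put $A=I-M$. Each of the three contributions to $\sum_lQ_l(M)$ is at most $2\Gamma\eta$. Since $B_1\succeq I$, this gives
$$\sum_l\|B_lAB_l^{-1}X_l\|_F^2\le2\Gamma\eta,\qquad\|A\|_F^2\le2\Gamma\kappa d,\qquad\|AH\|_F^2\le\frac1{16d}.$$
By the first inequality and Cauchy–Schwarz,
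$$|\operatorname{tr}(A(H-N))|=\Bigl|\sum_l\operatorname{tr}(B_lAB_l^{-1}X_lY_l^{\mathsf T})\Bigr|\le\sqrt{2\Gamma}\,\eta\le\tfrac14 .$$
By the third, $|\operatorname{tr}(AH)|\le1/4$. Hence $\operatorname{tr}(MN)=1-\operatorname{tr}(AN)\ge1/2$. By the second, $\|M\|_F\le3\sqrt{\Gamma\kappa d}$. Therefore
$$\tfrac12\le\|M\|_*\|N\|\le3\sqrt{\Gamma\kappa d\operatorname{rank}M}\;\|N\|.\qquad∎$$

### C.3 Nilpotent matrices and commutators

**Lemma C.1 (Shrinking a nilpotent matrix).** Suppose $\theta^p=0$, where $p\in\{2,3\}$. There is a symmetric $B$ with $I\preceq B\preceq\sqrt\kappa I$ and
$$\|B\theta B^{-1}\|_*\le3\kappa^{-1/(2p-2)}\|\theta\|_* .$$

*Proof.* For $1\le j\le p$, let $\Pi_j$ be the orthogonal projection onto $\ker\theta^j\ominus\ker\theta^{j-1}$. Put $\lambda=\kappa^{1/(2p-2)}$ and $B=\sum_j\lambda^{j-1}\Pi_j$. Then
$$B\theta B^{-1}=\sum_{i<j}\lambda^{i-j}\Pi_i\theta\Pi_j,$$
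and this sum has at most three terms. ∎

**Lemma C.2 (Commutators as sums of nilpotents).** Suppose that $S$ and $S_1,\dots,S_b$ have operator norm at most $C_0$. There is a constant $C$, depending only on $C_0$, such that:

(a) $\bigl(\sum_{i=1}^b[Z_i,S_i]\bigr)\oplus0$ is a sum of $b+3$ square-zero matrices of total nuclear norm at most $C\sum_i\|Z_i\|_*$;

(b) $[Z,S]\oplus0\oplus0$ is a sum of three cube-zero matrices of total nuclear norm at most $C\|Z\|_*$.

Each zero block has the same size as the commutator.

*Proof.* (a) The matrix
$$\theta(S,Z)=\begin{pmatrix}I\\S\end{pmatrix}Z\begin{pmatrix}S&-I\end{pmatrix}=\begin{pmatrix}ZS&-Z\\SZS&-SZ\end{pmatrix}$$
has square zero. The sum $\sum_i\theta(S_i,Z_i)+\theta(I,-\sum_iS_iZ_i)$ has diagonal blocks $\sum_i[Z_i,S_i]$ and $0$. Two further square-zero matrices cancel its off-diagonal blocks.

(b) Put
$$X=\begin{pmatrix}I&0&0\\I&I&0\\S&I&I\end{pmatrix},\quad X^{-1}=\begin{pmatrix}I&0&0\\-I&I&0\\I-S&-I&I\end{pmatrix},\quad Y=\begin{pmatrix}0&SZ-Z&-Z\\0&0&SZ\\0&0&0\end{pmatrix}.$$
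Then
$$YX^{-1}=\begin{pmatrix}[Z,S]&SZ&-Z\\SZ(I-S)&-SZ&SZ\\0&0&0\end{pmatrix}.$$
So the cube-zero matrix $XYX^{-1}$ has diagonal blocks $[Z,S],0,0$. Its strictly upper and strictly lower block parts also have cube zero, and we subtract them.

In both parts, the norm bound follows from $\|PZR\|_*\le\|P\|\|Z\|_*\|R\|$ applied to each block. ∎

### C.4 Five or more tasks

Let $b=s-3\ge2$. Index an orthonormal basis by the words $w$ of length at most $L$ over $b$ letters. The dimension is at most $2b^L$. Define $S_ie_w=e_{iw}$ when $|w|<L$, and $S_ie_w=0$ when $|w|=L$. Put
$$\rho=\operatorname{diag}(b^{-|w|}),\qquad Z_i=b^{-1}\rho S_i^{\mathsf T}.$$
Then $\|S_i\|\le1$ and $\sum_i\|Z_i\|_*=L$. The matrix $\sum_iZ_iS_i$ is $\rho$ restricted to words with $|w|<L$. The matrix $\sum_iS_iZ_i$ is $\rho$ restricted to words with $|w|\ge1$. Hence
$$\sum_i[Z_i,S_i]=H-N,\qquad H=e_\emptyset e_\emptyset^{\mathsf T},\qquad N=b^{-L}\sum_{|w|=L}e_we_w^{\mathsf T}.$$

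Apply Lemma C.2(a), and then Lemma C.1 to each of the $s$ summands. In dimension $d\le4b^L$, we obtain matrices $\theta_l$ and $B_l$ with
$$\sum_l\theta_l=(H-N)\oplus0,\qquad\sum_l\|\theta_l\|_{l,*}\le CL/\sqrt\kappa,$$
where $C$ is absolute. Take $L=\lfloor c\sqrt\kappa\rfloor$ with $c$ small in terms of $\Gamma$. Proposition 5.1 applies with $r=1$ and $\|N\|=b^{-L}$, and gives
$$t_s(\kappa)\ge\frac{b^L}{144\,\Gamma\kappa}.$$
Since $\log b\ge\frac25\log s$, this proves the lower bound for $s\ge5$.

### C.5 Spreading a trace with one commutator

*Proof of Theorem 5.2.* In this proof, "bounded" refers to the operator norm and an absolute constant. A *step* from a square matrix $X$ to a square matrix $X'$ is a pair of bounded, possibly rectangular matrices $S,Z$ such that $X=ZS$ and $SZ$ has the size of $X'$. Its *defect* is $\|SZ-X'\|_*$. For bounded $X$, two kinds of step are always available:

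- A perturbation from $X$ to $X'$ uses $S=I$ and $Z=X$. Its defect is $\|X-X'\|_*$.
- A conjugation from $X$ to $YXY^{-1}$, with $Y$ and $Y^{-1}$ bounded, uses $S=Y$ and $Z=XY^{-1}$. Its defect is zero.

For a monic polynomial $q$, let $J(q)$ be multiplication by $x$ on $\mathbb R[x]/(q)$, written in the monomial basis. Its norm is at most the sum of the absolute coefficients of $q$. Put
$$q_a(x)=\sum_{i=0}^n\frac{(-a)^i}{i!}x^{n-i}\quad(0<a\le1),\qquad J=J(q_1).$$
Then $\|J(q_a)\|\le e$ and $\operatorname{tr}J=1$.

*Claim.* There are $3n+3$ steps from $J$ to $\frac12J\oplus\frac12J$, through matrices of size at most $2n$, with total defect at most $3\cdot2^{-n}$.

The steps form five groups.

1. *Raise the degree.* Let $S:\mathbb R[x]/(q)\to\mathbb R[x]/(xq)$ be multiplication by $x$, and let $Z$ be reduction modulo $q$. Then $ZS=J(q)$ and $SZ=J(xq)$. Both maps are bounded when $q=x^jq_1$. Thus $n$ steps of defect zero lead from $J$ to $J(x^nq_1)$.

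2. *Pass to a square.* The coefficient of $x^{2n-i}$ in $q_{1/2}^2$ is
$$\Bigl(-\frac12\Bigr)^i\sum_{0\le j\le n,\ 0\le i-j\le n}\frac1{j!\,(i-j)!}.$$
It equals $(-1)^i/i!$ for $i\le n$, and has absolute value at most $1/i!$ for $i>n$. The matrices $J(x^nq_1)$ and $J(q_{1/2}^2)$ differ only in the last column. One perturbation connects them, with defect at most $\sum_{i>n}1/i!\le2\cdot2^{-n}$.

3. *Triangularize.* Write $q=q_{1/2}$ and use the basis $1,x,\dots,x^{n-1},q,xq,\dots,x^{n-1}q$. The change-of-basis matrix differs from $I$ by a matrix whose absolute row and column sums are at most $e^{1/2}-1<2/3$. It and its inverse therefore have norm at most $3$. One conjugation leads to
$$\begin{pmatrix}J(q)&0\\e_1e_n^{\mathsf T}&J(q)\end{pmatrix}.$$

4. *Separate the blocks.* Conjugate $n$ times by $I\oplus\frac12I$. The off-diagonal block then has nuclear norm $2^{-n}$, and one perturbation removes it.

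5. *Rescale.* Put $\gamma=2^{-1/n}$ and $D=\operatorname{diag}(1,\gamma,\dots,\gamma^{n-1})$, so that $\|D^{\pm1}\|\le2$. Comparing entries shows that
$$DJ(q_a)D^{-1}=\gamma J(q_{a/\gamma}).$$
After $j\le n$ conjugations by $D\oplus D$, each diagonal block is the bounded matrix $2^{-j/n}J(q_a)$ with $a=2^{j/n-1}$. After $n$ conjugations, it is $\frac12J$.

This proves the claim.

For each stage $j=0,\dots,L-1$, take the direct sum of $2^j$ copies of these steps and multiply every $Z$ by $2^{-j}$. The stage leads from $2^{-j}J^{\oplus2^j}$ to $2^{-j-1}J^{\oplus2^{j+1}}$. Its total defect is at most $3\cdot2^{-n}$, and its matrices $Z$ have total nuclear norm $O(n^2)$. Concatenating the stages gives a chain
$$X_0=J,\quad X_1,\quad\dots,\quad X_m=2^{-L}J^{\oplus2^L},$$
with steps $(S_i,Z_i)$ from $X_i$ to $X_{i+1}$.

Form the direct sum of the spaces on which the $X_i$ act. Its dimension lies between $2^L$ and $Cn^22^L$. Let $S$ map summand $i$ to summand $i+1$ by $S_i$, and let $Z$ map summand $i+1$ to summand $i$ by $Z_i$. All other blocks are zero. Then $\|S\|\le C$ and $\|Z\|_*\le Cn^2L$, and
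$$ZS=X_0\oplus\dots\oplus X_{m-1}\oplus0,\qquad SZ=0\oplus S_0Z_0\oplus\dots\oplus S_{m-1}Z_{m-1}.$$
Let $H$ be $X_0$ on the first summand, and let $N$ be $X_m$ on the last, each extended by zero. Then $\operatorname{rank}H\le n$, $\operatorname{tr}N=1$, and $\|N\|\le e2^{-L}$. The nuclear norm of $E=[Z,S]-H+N$ equals the total defect, which is at most $3L2^{-n}$. ∎

### C.6 Three and four tasks

Let $\nu=1/4$ if $s=3$, and let $\nu=1/2$ if $s=4$. Apply Theorem 5.2 with
$$n=\lceil2\log_2\kappa\rceil,\qquad L=\lfloor c\kappa^\nu/n^2\rfloor,$$
where $c\le1$ will be chosen in terms of $\Gamma$. Use Lemma C.2(b) when $s=3$, and Lemma C.2(a) with $b=1$ when $s=4$. Choose each $B_l$ by Lemma C.1. After padding with zeros,
$$\sum_l\theta_l=H-N+E,\qquad\sum_l\|\theta_l\|_{l,*}\le Cn^2L\kappa^{-\nu}\le Cc .$$
Now replace $\theta_1$ by $\theta_1-E$. This increases the sum of norms by at most
$$\sqrt\kappa\,\|E\|_*\le C\sqrt\kappa\,L2^{-n}\le C/\kappa .$$
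For small $c$ and large $\kappa$, the hypotheses of Proposition 5.1 hold with $r=n$. The dimension satisfies $2^L\le d\le Cn^22^L$, and $\|N\|\le C2^{-L}$. Every competitive adapter therefore has
$$\operatorname{rank}M\ge\frac{c'2^L}{\kappa n^2}\ge\frac{c''d}{\kappa n^4},\tag{10}$$
where $c',c''>0$ depend only on $\Gamma$. Dividing by $r=n$ gives $\log t_s(\kappa)\ge L\log2-O(\log\kappa)$. This completes the proof of Theorem 3.1.

## D From score error to attention KL

*Proof of Corollary 3.2(a).* By (3) and $Q_l(M)\le\Gamma T_l$, the expected KL is at most
$$\psi_{\rm up}(\sqrt{\Gamma T_l})\le\sqrt2\,\Gamma\,\psi(\sqrt{T_l}).$$
Apply (4). ∎

For the lower bounds, we realize given matrices $G_l,\Sigma_l$ by two-token tasks. Let $\xi$ and $\zeta$ be independent vectors of uniform signs, and fix $\alpha>0$. Take $\beta=1$, keys $\pm G_l^{1/2}\xi/\sqrt2$, and the activation $h=\alpha\Sigma_l^{1/2}\zeta$. The mean key Gram is $G_l$, and the query second moment is $\alpha^2\Sigma_l$. Take the pretrained query map to be $-\Delta$, so that $z_0=-K\Delta h$ and the target attention is uniform.

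**Lemma D.1 (Transfer of lower bounds).** Suppose that $G_l\succ0$ for all $l$ and that no adapter of rank at most $R$ is competitive for the data $(G_l,\Sigma_l)$. For all sufficiently small $\alpha$, the two-token tasks satisfy
$$s\,\mathcal E_R(\bar P)>\Gamma\sum_l\mathcal E_{r_l}(P_l).$$

*Proof.* Let $Q=\sum_lQ_l$, computed from the unscaled data. Multiplying $M$ on the right by the orthogonal projection onto the range of $\sum_l\Sigma_l$ preserves $Q$ and does not increase the rank. On matrices of this form, $Q$ is coercive. Its minimum $Q_{\min}$ at rank at most $R$ is therefore attained, and $Q_{\min}>\Gamma\sum_lT_l$.

On task $l$, the candidate scores are $(x,-x)$, where $x$ is bilinear in $\xi,\zeta$ and $\mu=\mathbb Ex^2=\alpha^2Q_l(M)/2$. The KL error is $\log\cosh x$. Integrating $y/(1+y)\le\tanh y\le y$ over $[0,|x|]$ gives
$$\frac{x^2}{2(1+|x|)}\le\log\cosh x\le\frac{x^2}2 .$$
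Two applications of the fourth-moment Khintchine inequality give $\mathbb Ex^4\le9\mu^2$, and hence $\mathbb E|x|^3\le3\mu^{3/2}$. As in [7, Lemma C.1], Cauchy–Schwarz gives
$$\mu^2\le\mathbb E\frac{x^2}{1+|x|}\cdot\bigl(\mu+3\mu^{3/2}\bigr).$$
Combining these estimates,
$$\frac{\alpha^2Q_l(M)}{4\bigl(1+3\alpha\sqrt{Q(M)}\bigr)}\le\mathbb E_{P_l}\mathrm{KL}(p_\Delta\|p_M)\le\frac{\alpha^2Q_l(M)}4 .$$
The function $y\mapsto y/(1+3\alpha\sqrt y)$ is increasing. Therefore
$$s\,\mathcal E_R(\bar P)\ge\frac{\alpha^2Q_{\min}}{4(1+3\alpha\sqrt{Q_{\min}})},\qquad\sum_l\mathcal E_{r_l}(P_l)\le\frac{\alpha^2}4\sum_lT_l .$$
The claim follows for small $\alpha$. ∎

Corollary 3.2(b) follows from Lemma D.1 and the definition of $t_s(\kappa)$.

For Corollary 3.3, use the three-task instance of Appendix C.6. There $\log d=\Theta(\kappa^{1/4}/\log^2\kappa)$, so $\kappa=(\log d)^{4+o(1)}$ and $r=n=O(\log\log d)$. The bound (10) exceeds $d/(\log d)^5$ for large $d$, and Lemma D.1 applies.

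## E Proof of the exact matching theorem

Put $V_l=\operatorname{col}\Sigma_l$ and $W_l=\ker G_l$. Any subspaces can occur here. Call a linear map $A$ *compatible* with $(V_l)$ if $AV_l\subseteq W_l$ for every $l$. An adapter $M$ is exact on all tasks precisely when $\Delta-M$ is compatible. The number $r_l$ is the codimension of $\{v\in V_l:\Delta v\in W_l\}$ in $V_l$.

**Lemma E.1 (Adding one query direction).** Let $A$ be compatible with $(V_1,V_2,V_3)$, and let $v\notin V_3$. There is a compatible map $Y$ of rank at most two with $Yv-Av\in W_3$. If $V_2=0$, rank one suffices.

*Proof.* For a subspace $X$ not containing $v$, let $\phi_X$ be a linear functional that vanishes on $X$ and equals one at $v$. We regard functionals as row vectors.

*Case 1: $v\notin V_1+V_2+V_3$.* Take $Y=(Av)\phi_{V_1+V_2+V_3}$.

*Case 2: $v\in V_1+V_2+V_3$, but $v$ does not lie in both $V_1+V_3$ and $V_2+V_3$.* Write $v\equiv v_1+v_2$ modulo $V_3$, with $v_i\in V_i$. Choose $v_1=0$ if $v\in V_2+V_3$, and choose $v_2=0$ if $v\in V_1+V_3$. Take
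$$Y=(Av_1)\phi_{V_2+V_3}+(Av_2)\phi_{V_1+V_3},$$
omitting any term with $v_i=0$. Each term is compatible, and $Yv\equiv Av$ modulo $W_3$.

*Case 3: $v\equiv v_1\equiv v_2$ modulo $V_3$, with $v_i\in V_i$.* If $v\in(V_1\cap V_2)+V_3$, choose $v_1=v_2$ and take $Y=(Av_1)\phi_{V_3}$. Otherwise put $\phi=\phi_{(V_1\cap V_2)+V_3}$. Since $\phi$ vanishes on $V_1\cap V_2$, it splits as $\phi_1+\phi_2$ with $\phi_i$ vanishing on $V_i$. Take
$$Y=(Av_1)\phi_2+(Av_2)\phi_1 .$$
Then $YV_i\subseteq W_i$ for $i=1,2$. Modulo $W_3$, the map $Y$ equals $(Av)\phi$. Hence $YV_3\subseteq W_3$ and $Yv\equiv Av$.

If $V_2=0$, Case 3 cannot occur and Case 2 has only one term. ∎

*Proof of Theorem 6.1.* **Upper bounds.** The map $A=\Delta$ is compatible with the smaller subspaces $\{v\in V_l:\Delta v\in W_l\}$. Enlarge them to the $V_l$ one vector at a time, which takes $\sum_lr_l$ rounds. In each round, label the subspace being enlarged as the third and apply Lemma E.1. The map $A-Y$ is compatible with the enlarged system, and it replaces $A$.

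At the end, $M=\Delta-A$ is exact and has rank at most $2\sum_lr_l$. For two tasks, use the zero subspace as $V_2$ in every round. This gives rank at most $r_1+r_2$.

**Lower bounds.** In each construction, $\Delta=I$ and the only compatible map is zero. The only exact adapter is then $I$.

(a) Take $W_1=W_2=0$, and let $V_1,V_2$ be complementary subspaces of dimensions $r_1,r_2$.

(b) Fix three distinct lines $\ell_1,\ell_2,\ell_3$ in $\mathbb R^2$. A *plane of type $j$* is a copy of $\mathbb R^2$ with $W_l=\ell_l$ for all $l$, with $V_j=\mathbb R^2$, and with $V_l=\ell_l$ for $l\ne j$. It contributes one to the separate rank of task $j$ and nothing to the others.

Take the direct sum of $r_j$ planes of each type $j$. For $i\ne j$, a compatible map sends $V_i\cap V_j$ into $W_i\cap W_j=0$. The spaces $V_i\cap V_j$ span the whole space, so the map is zero. The dimension is $2(r_1+r_2+r_3)$.

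(c) Work in $\mathbb R^m\oplus\mathbb R^m$. For $l=1,2,3$, let $V_l=W_l$ be the first summand, the second summand, and the diagonal, respectively. Let $V_4$ be the graph of the nilpotent shift $S$, and let $W_4$ be the graph of the cyclic shift $S'$. Since $S-S'$ has rank one, the separate ranks are $(0,0,0,1)$.

The first three conditions force a compatible map to have the form $X\oplus X$. The fourth gives $XS=S'X$. Hence $X=(S')^mX=XS^m=0$. The shared rank is $2m$, and $m$ is arbitrary. ∎
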